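\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb,enumerate,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bq}{\mathbf{q}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{Weights of a control and the image of the end-point map\\ via adapted coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
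\maketitle

\begin{abstract}
Jóźwikowski and Sikorski showed that, in adapted coordinates, the $k$-jets of the end-point map of a control-linear system on an $n$-manifold evolve by a graded control system in $\R^{nk}$. We study what this system can reach. To every $L^p$ control we attach weights $w_1\le\dots\le w_n$, and prove that the reachable set has dimension exactly $\sum_a(k+1-w_a)_+$. The remaining results concern bracket-generating systems. There $w_n$ is at most the step, and the closure of the reachable set in degree $w_n$ determines the closures in all degrees. Finitely many derivatives give a two-sided estimate of the volume of the image of a small ball of controls, uniformly over bounded sets of controls whose trajectories stay in a compact set. This extends the Nagel--Stein--Wainger doubling theorem from the zero control to arbitrary, possibly abnormal, controls. If the corank is at most one, or the fields and the control are analytic, suitable adapted coordinates confine the system to a linear space of the above dimension. In corank two this can be impossible. Finally, we read the non-controllability hypothesis of Jóźwikowski and Sikorski relative to that space. It holds in degrees $k\ge w_n$ for analytic strictly abnormal minimizers of corank one in analytic structures, and fails for a smooth structure.
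\end{abstract}

\section{Introduction}

\paragraph{The problem}
Consider a control-linear system
\begin{equation}\tag{$\Lambda$}\label{eqn:sys}
\dot q(t)=\sum_{i=1}^l u_i(t)X_i(q(t)),\qquad q(0)=q_0,
\end{equation}
given by smooth vector fields on an $n$-dimensional manifold $M$. The controls belong to $\Omega=L^p([0,T],\R^l)$, where $1\le p\le\infty$, and $\End^t:u\mapsto q(t)$ is the end-point map. At an abnormal control the first derivative of $\End^T$ is not surjective, so the local behaviour of the map has to be read from higher derivatives. This is how the higher-order optimality conditions of \cite{BMP,BMS} are obtained.

The main result of Jóźwikowski and Sikorski \cite[Thms 3.2, 3.5, 5.2, 5.3]{JS} organizes these derivatives. In their \emph{adapted coordinates}, the $k$-jets of the curves
$$s\longmapsto\End^t(u+sv^{(1)}+\dots+s^kv^{(k)})$$
are the trajectories of a graded, time-dependent control-linear system $(\Sigma_k)$ in $\R^{nk}$. Their result leaves three questions open. Which part of $\R^{nk}$ does $(\Sigma_k)$ reach? How far does one have to go in $k$? And what do the derivatives say about the end-point map itself?

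\paragraph{Our results}
We attach \emph{weights} $w_1\le\dots\le w_n$ to an arbitrary control $u$. By Theorem~\ref{thm:main}, the reachable set $\RR_k$ of $(\Sigma_k)$ has dimension
$$d_k=\sum_{a=1}^n(k+1-w_a)_+\qquad\text{for every }k.$$
If \eqref{eqn:sys} is bracket-generating at a point of the trajectory, then each $w_a$ is at most the $a$-th sub-Riemannian weight at that point, and
$$\overline{\RR_k}=\overline{\RR_{w_n}}\times\R^{n(k-w_n)}\qquad\text{for }k\ge w_n.$$
Thus, up to closure, the hierarchy $(\Sigma_k)$ imposes no constraint in degrees above the step. Nothing is assumed here about the corank or the regularity of $u$.

From now on in this introduction the system is bracket-generating. Theorem~\ref{thm:minimal} shows that, if $u$ has corank at most one or if $u$ and the $X_i$ are analytic, the adapted coordinates can be chosen so that all but $d_k$ of them vanish identically. The closures of all the sets $\RR_k$ are then described by one cone in $\R^n$. Example~\ref{ex:cusp} shows that such a choice may not exist in corank two.

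Theorem~\ref{thm:volume} passes from the derivatives back to the map. It computes, up to constant factors, the volume of the image of a small ball $B(u,\eps)\subset\Omega$, and of the tubular neighbourhoods of that image. In particular, for small $\eps$,
$$\vol\End^T(B(u,\eps))\asymp\eps^{w_1+\dots+w_n}\qquad\text{and}\qquad \vol\End^T(B(u,2\eps))\le C\vol\End^T(B(u,\eps)).$$
The constants in the first estimate depend on $u$. The second estimate is uniform over bounded sets of controls whose trajectories stay in a compact set, although the weights jump as $u$ varies.

As an application we consider Hypothesis~5.4 of \cite{JS}, on the non-controllability of $(\Sigma_k)$ along strictly abnormal minimizers of corank one. Read literally, it holds for every abnormal curve. The substantial question is controllability inside the $d_k$-dimensional space to which the system is confined. Theorem~\ref{thm:hyp} excludes this for analytic data and $k\ge w_n$, and gives a smooth example in which it does occur.

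\paragraph{A remark about earlier work}
For $u=0$ the sets $\End^T(B(u,\eps))$ are sub-Riemannian balls. Their volume estimate and doubling property are due to Nagel, Stein and Wainger \cite{NSW}; see also the uniform ball-box theorem of Jean \cite{Jean}. Prandi \cite{Prandi} obtained ball-box type estimates in small time for a smooth drift and the $L^1$ cost. Graded approximations were developed in \cite{AGS,BS,Bel}, and the analytic case of Theorem~\ref{thm:minimal} adapts that technique. Linear spaces of jets defined by weights are studied in \cite{LM}. A normal form of the end-point map at nice singular curves in rank two is given in \cite{AB}. We are not aware of earlier versions of Theorems~\ref{thm:main} and~\ref{thm:volume} for general measurable controls.

The main difficulty in Theorem~\ref{thm:volume} is that $\Omega$ has infinite dimension. Sard's theorem fails for polynomial maps on infinite-dimensional spaces, and the quantitative estimates of \cite[Thm G]{LRT} grow exponentially with the number of variables. Proposition~\ref{prop:poly} estimates the image of a whole ball independently of that number. Its proof combines the choice of a maximal Jacobian, as in \cite{NSW}, with an idea of Katz and Rogers \cite{KR}. For dimension-free estimates of a different kind, concerning image measures, see \cite{KZ}. Other borrowed ideas are credited where they are used.

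\paragraph{Notation}
We write $x_+=\max(x,0)$, and $A\asymp A'$ if $A/C\le A'\le CA$. Balls are closed, and $\vol$ means outer measure. Intervals are closed and of positive length unless stated otherwise. The \emph{corank} of $u$ is the codimension of the image of $\D_u\End^T$. The \emph{sub-Riemannian weight} $\sigma_a(q)$ is the least $m$ such that the brackets of the $X_i$ of length at most $m$ span a space of dimension at least $a$ at $q$. The system is \emph{bracket-generating} at $q$ if its \emph{step} $\sigma_n(q)$ is finite. The functions $\sigma_a$ are upper semicontinuous.

\section{Weights of a control}

\paragraph{Adapted coordinates}
Fix $u\in\Omega$ whose trajectory $q(t)$ is defined on $[0,T]$. Let $P_t$ be the flow of $\sum_iu_i(t)X_i$ from time $0$ to time $t$, and let $\phi$ be a chart centred at $q_0$. Put
$$G^t(v)=\phi\circ P_t^{-1}\circ\End^t(u+v),\qquad G=G^T,\qquad g_i^t=(\phi\circ P_t^{-1})_*X_i .$$
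The maps $G^t$ are smooth near $0\in\Omega$. The fields $g_i^t(x)$ are defined near $0\in\R^n$, and all their $x$-derivatives are continuous in $(t,x)$. By the variation formula of \cite{AG}, the curve $x(t)=G^t(v)$ solves
\begin{equation}\label{eqn:var}
\dot x=\sum_iv_i(t)g_i^t(x),\qquad x(0)=0 .
\end{equation}
Identify the $k$-jet of a curve through $0\in\R^n$ with $\bq=sq^{(1)}+\dots+s^kq^{(k)}\in\R^{nk}$. For $v_s=sv^{(1)}+\dots+s^kv^{(k)}$, the $k$-jet of $s\mapsto G^t(v_s)$ then satisfies
\begin{equation}\tag{$\Sigma_k$}
\dot\bq=\sum_{m=1}^k\sum_iv_i^{(m)}(t)\,s^mg_i^t(\bq)\pmod{s^{k+1}},\qquad\bq(0)=0 .
\end{equation}
This is the system of \cite[Thm 5.3]{JS}. Indeed, by \cite[Lemma 3.4]{JS} the transformation of adapted coordinates is the action of $\phi\circ P_t^{-1}$ on $k$-jets. The free initial data of that construction are the derivatives of $\phi$ at $q_0$.

Differentiating the fields $\bq\mapsto s^mZ(\bq)$ gives the familiar rule (cf.\ \cite{Mor})
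\begin{equation}\label{eqn:lift}
[s^mZ,s^{m'}Z']=s^{m+m'}[Z,Z'] .
\end{equation}
Let $\EE_k^t:\Omega^k\to\R^{nk}$ be the end-point map of $(\Sigma_k)$. It is a continuous polynomial. Denote its image by $\RR_k(t)$, put $\RR_k=\RR_k(T)$, and let $\VV_k$ be the Zariski closure of $\RR_k$. A change of $\phi$ moves these sets by a graded polynomial automorphism of $\R^{nk}$.

\paragraph{The reachable set}
For $1\le j\le n$ consider the $j$-linear map
$$\omega_j(v)[h_1,\dots,h_j]=\D_vG[h_1]\wedge\dots\wedge\D_vG[h_j],$$
and put $\omega_0=1$.

\begin{df}
Let $\nu_j\le\infty$ be the order of vanishing of $\omega_j$ at $v=0$. The \emph{weights} of $u$ are $w_j=1+\nu_j-\nu_{j-1}$, with $w_j=\infty$ if $\nu_j=\infty$. A direction $v\in\Omega$ is \emph{generic} if, for each $j$ with $\nu_j<\infty$, the Taylor term of $\omega_j$ of degree $\nu_j$ does not vanish at $v$.
\end{df}

The weights do not depend on $\phi$, and the generic directions form an open dense set.

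\begin{thm}\label{thm:main}
For every smooth system \eqref{eqn:sys} and every control $u$ as above, the following hold.
\begin{enumerate}[(i)]
\item We have $1\le w_1\le\dots\le w_n$, and the number of weights greater than $1$ is the corank of $u$. For every $k$ the variety $\VV_k$ is irreducible of dimension $d_k=\sum_a(k+1-w_a)_+$, and $\RR_k$ contains a submanifold of that dimension.
\item Suppose $w_n<\infty$. There is a dense subset $\RR^\circ\subset\RR_{w_n}$ such that every smooth curve $\gamma$ through $0\in\R^n$ whose $w_n$-jet lies in $\RR^\circ$ has the form $\gamma(s)=G(\tilde v_s)$ for small $s$, with $\tilde v_s$ smooth in $s$ and $\tilde v_0=0$. Moreover,
$$\overline{\RR_k}=\overline{\RR_{w_n}}\times\R^{n(k-w_n)}\qquad\text{for }k\ge w_n .$$
\item If \eqref{eqn:sys} is bracket-generating at $q(t)$ for some $t\in[0,T]$, then $w_a\le\sigma_a(q(t))$ for all $a$.
\end{enumerate}
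\end{thm}

\paragraph{Elementary divisors}
We use elementary divisors along a curve, as is customary for arc spaces \cite{DL}. Let $\OO=\R[[s]]$. Every submodule $N\subset\OO^n$ equals $\bigoplus_as^{e_a}\OO f_a$ for some basis $f_1,\dots,f_n$ of $\OO^n$ and some \emph{exponents} $e_1\le\dots\le e_n\le\infty$, where $s^\infty=0$. The sum $e_1+\dots+e_j$ is the least order in $s$ of a wedge product of $j$ elements of any generating set of $N$.

The number of exponents greater than $m$ is $\dim s^m(\OO^n/N)/s^{m+1}(\OO^n/N)$. Hence
\begin{equation}\label{eqn:mono}
N\subset N'\quad\Longrightarrow\quad e_a(N)\ge e_a(N')\ \text{ for all }a .
\end{equation}
Given $v_s=sv^{(1)}+\dots+s^kv^{(k)}$, let $N^t\subset s\OO^n$ be generated by the Taylor series of $s\,\D_{v_s}G^t[h]$, for $h\in\Omega$.

\begin{lem}\label{lem:module}
The derivative of $\EE_k^t$ at $(v^{(1)},\dots,v^{(k)})$ has image $N^t\bmod s^{k+1}$. If $v^{(1)}$ is generic, then the exponents of $N^T$ are $w_1,\dots,w_n$, and $\EE_k^T$ attains at this point its maximal rank, which is $d_k$.
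\end{lem}
\begin{proof}
The derivative sends $(h^{(1)},\dots,h^{(k)})$ to $\sum_ms^m\D_{v_s}G^t[h^{(m)}]\bmod s^{k+1}$. This gives the first claim. If $v^{(1)}$ is generic, then $\omega_j(v_s)$ has order exactly $\nu_j$ in $s$. Thus $e_1+\dots+e_j=j+\nu_j$ for all $j$, that is, $e_j=w_j$. The rank therefore equals $d_k$ on a dense set. Since rank is lower semicontinuous, it is nowhere larger.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i) and (ii)]
(i) The weights are ordered by Lemma~\ref{lem:module}. Also $\nu_j=0$ exactly when $\D_0G$ has rank at least $j$, which gives the claim about the corank.

For a finite-dimensional subspace $E\subset\Omega^k$, the Zariski closure of $\EE_k^T(E)$ is irreducible, and its dimension is the maximal rank of $\EE_k^T|_E$. Choose $E$ so that this rank is $d_k$. Then $\EE_k^T(E)$ contains a $d_k$-dimensional submanifold. Enlarging $E$ preserves irreducibility and dimension, so it does not change the Zariski closure. That closure is therefore $\VV_k$.

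(ii) The argument is a variant of Tougeron's implicit function theorem \cite{Tou}. Let $\RR^\circ$ be the image under $\EE^T_{w_n}$ of the tuples with $v^{(1)}$ generic. It is dense in $\RR_{w_n}$ by continuity. For $\gamma$ as in the statement we have $\gamma(s)=G(v_s)+s^{w_n+1}\rho(s)$, with $v^{(1)}$ generic and $\rho$ smooth.

Choose $h_1,\dots,h_n$ such that $\omega_n(v_s)[h_1,\dots,h_n]$ has order $\nu_n$, and write $\xi\cdot h=\sum_a\xi_ah_a$. Let $A(s,\xi)$ be the matrix with columns $\D_{v_s+s\xi\cdot h}G[h_a]$. Its minors are components of the $\omega_j$, evaluated at a point of size $O(s)$. Hence
$$\det A=s^{\nu_n}\alpha(s,\xi),\qquad\operatorname{adj}A=s^{\nu_{n-1}}\beta(s,\xi),$$
with $\alpha,\beta$ smooth and $\alpha(0,0)\ne0$. It follows that $A\beta=s^{w_n-1}\alpha\,\mathrm{Id}$.

For small $s$, the equation
$$\partial_\tau\xi=s\,\beta(s,\xi)\rho(s)/\alpha(s,\xi),\qquad\xi|_{\tau=0}=0,$$
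has a solution $\xi(\tau,s)$ for $\tau\in[0,1]$, smooth in $s$. Along it,
$$\partial_\tau G(v_s+s\xi\cdot h)=sA\,\partial_\tau\xi=s^{w_n+1}\rho(s).$$
So $\tilde v_s=v_s+s\xi(1,s)\cdot h$ is the required curve. In particular
$$\RR^\circ\times\R^{n(k-w_n)}\subset\RR_k\subset\RR_{w_n}\times\R^{n(k-w_n)},$$
and we take closures.
\end{proof}

\paragraph{Weights and Lie brackets}
The next lemma is a form of the accessibility argument of \cite{Kre}.

\begin{lem}\label{lem:rank}
Let $F^t$ be the end-point map, from a fixed initial point, of a system $\dot z=\sum_\alpha c_\alpha(t)Z_\alpha^t(z)$. Assume that the fields are polynomial, that their coefficients are continuous in $t$, and that solutions are global. Then the maximal rank of $F^t$ is non-decreasing in $t$. Hence every interval contains an interval $I=[t_1,t_2]$ on which this rank is constant.

For such an $I$, suppose that $F^{t_1}$ has maximal rank at $c$. Then the image of $\D_cF^{t_1}$ contains the values at $F^{t_1}(c)$ of all iterated brackets of the fields $Z_\alpha^t$, $t\in I$.
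\end{lem}
\begin{proof}
Monotonicity follows by extending controls by zero. We may assume that $c$ vanishes after $t_1$. Take a small affine family of controls through $c$, all vanishing after $t_1$, which $F^{t_1}$ embeds onto a submanifold $S$ whose dimension is the maximal rank. Consider a control of this family, with end-point $z\in S$. At this control the image of $\D F^{t_2}$ contains $\mathrm T_zS$ and all the vectors $Z_\alpha^t(z)$, $t\in I$. Since the rank does not increase, these fields are tangent to $S$. So are their brackets.
\end{proof}

For an interval $I\subset[0,T]$, let $W_m(I)\subset\R^n$ be spanned by the values at $0$ of the brackets of length at most $m$ of the fields $g_i^t$, $t\in I$. One bracket may involve different times. Put
$$m_a(I)=\min\{m:\dim W_m(I)\ge a\}.$$
Clearly $m_a(I)\le\sigma_a(q(t))$ for $t\in I$.

\begin{prop}\label{prop:window}
Let \eqref{eqn:sys} be bracket-generating at $q(t)$ for all $t$ in an interval $I_0$. Then there is an interval $I\subset I_0$ with $w_a\le m_a(I)$ for all $a$.
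\end{prop}
\begin{proof}
Take $k\ge\max_{t\in I_0}\sigma_n(q(t))$. Apply Lemma~\ref{lem:rank} to the triangular system $(\Sigma_k)$ to get $I=[t_1,t_2]\subset I_0$. Let $v$ be generic for both $G^{t_1}$ and $G$. Put $v_s=sv$, and let $x(s)$ be the Taylor series of $G^{t_1}(sv)$. Lemma~\ref{lem:module} (with final time $t_1$), Lemma~\ref{lem:rank} and \eqref{eqn:lift} give
$$s^mZ(x(s))\in N^{t_1}+s^{k+1}\OO^n$$
for every bracket $Z$ of length $m\le k$ of the fields $g_i^t$, $t\in I$. Choose such brackets $Z_a$, of lengths $m_a(I)\le k$, whose values at $0$ form a basis of $\R^n$.

For $h$ supported in $[0,t_1]$ we have $\D_{sv}G[h]=L(s)\D_{sv}G^{t_1}[h]$. Here $L(s)$ is the differential of the flow of \eqref{eqn:var}, with control $sv$, from $t_1$ to $T$. In particular $L(0)=\mathrm{Id}$ and $LN^{t_1}\subset N^T$. The vectors $f_a=L(s)Z_a(x(s))$ thus form a basis of $\OO^n$, and
$$\bigoplus_as^{m_a(I)}\OO f_a\subset N^T+s^{k+1}\OO^n .$$
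By \eqref{eqn:mono}, $\min(w_a,k+1)\le m_a(I)$. Since $m_a(I)\le k$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (iii)]
Choose $I_0\ni t$ so short that $\sigma_a(q(t'))\le\sigma_a(q(t))$ for all $t'\in I_0$ and all $a$. Then apply Proposition~\ref{prop:window}.
\end{proof}

\begin{example}[Generalized Martinet system, part 1]\label{ex:martinet}
As in \cite{BMP,JS}, take $X_1=\partial_{x_1}$ and $X_2=(1-x_1)\partial_{x_2}+x_1^r\partial_{x_3}$, with $r\ge2$, $q_0=0$ and $u\equiv(0,1)$. Use the chart $\phi=P_T-q(T)$, so that $G(v)=\End^T(u+v)-q(T)$. With $x_1(t)=\int_0^tv_1$, the lowest-order terms of the components of $G$ are
$$x_1(T),\qquad\int_0^T(v_2-x_1)\,dt,\qquad\int_0^Tx_1^r\,dt .$$
So the weights are $(1,1,r)$, while $\sigma=(1,1,r+1)$ along the trajectory. For even $r$ we have $q_3^{(r)}\ge0$ on $\RR_r$. Hence the degree $w_n$ in Theorem~\ref{thm:main}(ii) cannot be lowered in general.
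\end{example}

\section{Minimal adapted coordinates}

In this section \eqref{eqn:sys} is bracket-generating along the trajectory, so all weights are finite.

\paragraph{The idea of minimal coordinates}
The chart $\phi$ is still at our disposal. We would like to choose it so that $\VV_k$ becomes a coordinate subspace.

\begin{df}
The chart $\phi$ is \emph{minimal} if $G_a(v)=O(\|v\|^{w_a})$ for all $a$. The control $u$ is \emph{steady} if $W_m(I)=W_m([0,T])$ for all $m$ and all intervals $I\subset[0,T]$.
\end{df}

If the $X_i$ are analytic and $u$ is analytic on $(0,T)$, then $u$ is steady. Indeed, the value at $0$ of a bracket of $g_{i_1}^{t_1},\dots,g_{i_m}^{t_m}$ is analytic on $(0,T)^m$ and continuous on $[0,T]^m$. So a covector annihilating $W_m(I)$ annihilates $W_m([0,T])$. For an arbitrary $u$, every interval contains an interval on which the restriction of $u$ is steady: take one that maximizes the bounded integer $\sum_am_a(I)$.

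\begin{lem}\label{lem:hat}
Let $m_1\le\dots\le m_n$ be positive integers with $G_a(v)=O(\|v\|^{m_a})$, and let $\widehat G_a$ be the Taylor term of $G_a$ of degree $m_a$. Then $w_a\ge m_a$. Equality holds for all $a$ if and only if $\widehat G$ is a submersion at some point.
\end{lem}
\begin{proof}
The $a$-th component of each element of $N^T$ is divisible by $s^{m_a}$. So the inequality follows from \eqref{eqn:mono} and Lemma~\ref{lem:module}. The Taylor term of $\omega_n$ of degree $\sum_a(m_a-1)$ is $\bigwedge^n\D_v\widehat G$, and the lower terms vanish. Hence $\sum_aw_a=\sum_am_a$ exactly when this term is not identically zero.
\end{proof}

In a minimal chart, $\widehat G$ will always refer to the degrees $m_a=w_a$. Put $K=\widehat G(\Omega)$, and let $K^\circ$ be the image of the set of regular points of $\widehat G$. Both sets are invariant under the dilations $\delta_s(x)=(s^{w_1}x_1,\dots,s^{w_n}x_n)$, $s\ne0$. Since $\widehat G$ is polynomial, Lemma~\ref{lem:hat} shows that its regular points are dense. So $K^\circ$ is open in $\R^n$ and dense in $K$.

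\begin{thm}\label{thm:minimal}
Let \eqref{eqn:sys} be bracket-generating along the trajectory of $u$.
\begin{enumerate}[(i)]
\item A minimal chart exists if $u$ has corank at most one, or if $u$ is steady. In the steady case $w_a=m_a([0,T])$.
\item In a minimal chart, every trajectory of $(\Sigma_k)$ stays in $\VV_k$, and
$$\VV_k=\{\bq:\ q_a^{(m)}=0\text{ whenever }m<w_a\}.$$
For $k\ge w_n$, let $\pi(\bq)=(q_1^{(w_1)},\dots,q_n^{(w_n)})$. Then
$$\VV_k\cap\pi^{-1}(K^\circ)\subset\RR_k\subset\VV_k\cap\pi^{-1}(K).$$
\end{enumerate}
\end{thm}

\begin{proof}
(i) In corank zero every chart is minimal. In corank one, let $E$ be a complement of $\ker\D_0G$. Choose the chart so that the germ of the hypersurface $G(E)$ is $\{x_n=0\}$. As local coordinates on $\Omega$ use $y=(G_1,\dots,G_{n-1})$ and the projection $z$ onto $\ker\D_0G$ along $E$. Then $G=(y,f(y,z))$ with $f(y,0)=0$, and $\|\partial_zf\|\asymp\|\omega_n\|=O(\|v\|^{\nu_n})$. Hence $f=O(\|v\|^{\nu_n+1})$. Since $\nu_{n-1}=0$, we have $\nu_n+1=w_n$.

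Now let $u$ be steady, and write $m_a=m_a([0,T])$. We use the existence of privileged coordinates \cite[Secs 4--5]{Bel}. It states that a finite family of smooth fields, bracket-generating at a point with weights $m_a$, admits a chart centred there with two properties:
\begin{itemize}
\item at $0$, the brackets of length at most $m$ span the same space as the $\partial_{x_a}$ with $m_a\le m$;
\item giving $x_b$ the degree $m_b$, the Taylor series of the $a$-th component of each field contains only monomials of degree at least $m_a-1$.
\end{itemize}
Apply this to finitely many of the $g_i^t$ whose $m_n$-jets at $0$ span the $m_n$-jets of all of them. This subfamily has the same spaces $W_m$. The second property is a linear condition on $m_n$-jets, so it holds for all $g_i^t$.

Let $\hat g_i^t$ be obtained by keeping, in the $a$-th component, the monomials of degree $m_a-1$. Define $\delta_s$ for the moment with the exponents $m_a$. As $s\to0$, the fields $x\mapsto s\,\delta_s^{-1}g_i^t(\delta_sx)$ converge to $\hat g_i^t$ in $C^1_{\rm loc}$, uniformly in $t$. By \eqref{eqn:var}, $\delta_s^{-1}G(sv)$ therefore converges to the end-point of the triangular system
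\begin{equation}\label{eqn:hom}
\dot x=\sum_iv_i(t)\hat g_i^t(x),\qquad x(0)=0 .
\end{equation}
Thus the Taylor terms of $G_a$ of degree less than $m_a$ vanish, and $\widehat G$ is the end-point map of \eqref{eqn:hom}. Lemma~\ref{lem:hat} gives $w_a\ge m_a$, and Proposition~\ref{prop:window} gives $w_a\le m_a$.

(ii) Extending controls by zero gives $\RR_k(t)\subset\RR_k$. Further,
$$G_a(v_s)=s^{w_a}\widehat G_a(v^{(1)})+O(s^{w_a+1}).$$
So $\RR_k$ lies in the stated linear space, and $\pi(\RR_k)\subset K$. That space has dimension $d_k$, so it equals $\VV_k$.

By Taylor's formula, the map
\begin{equation}\label{eqn:H}
H(s,v)=\delta_s^{-1}G(sv),\qquad H(0,v)=\widehat G(v),
\end{equation}
is smooth near $\{0\}\times\Omega$. Let $\bq\in\VV_k$ satisfy $\pi(\bq)=\widehat G(v)$, with $v$ regular. The curve $\delta_s^{-1}\bq(s)$ is polynomial and equals $\pi(\bq)$ at $s=0$. The implicit function theorem gives a smooth $v(s)$ with $H(s,v(s))=\delta_s^{-1}\bq(s)$. This means $G(sv(s))=\bq(s)$, so $\bq\in\RR_k$.
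\end{proof}

\paragraph{An obstruction in corank two}
Some assumption is needed in part (i), even for polynomial fields and a control with a single switch.

\begin{example}\label{ex:cusp}
On $\R^6\ni(x,\tau_1,\tau_2,y,z_1,z_2)$ take
$$X_1=\partial_x,\qquad X_2=\partial_{\tau_1}+x(\partial_y+2y\partial_{z_1}+3y^2\partial_{z_2}),\qquad X_3=\partial_{\tau_2}+x\partial_y .$$
Bracketing $[X_1,X_2]$ once and twice with $[X_1,X_3]=\partial_y$ shows that the system is bracket-generating. Let $q_0=0$, with $u=(0,1,0)$ on $[0,1]$ and $u=(0,0,1)$ on $(1,2]$. Put $x(t)=\int_0^tv_1$ and $\ell(v)=\int_0^1x\,dt$. In the chart $\phi=P_2-q(2)$,
$$\D_0G[v]=\Big(x(2),\int_0^2v_2,\int_0^2v_3,\int_0^2x,\,0,\,0\Big),$$
and the last two components of $G$ are $\ell^2+O(\|v\|^3)$ and $\ell^3+O(\|v\|^4)$. So the corank is two, and $(z_1^{(2)})^3=(z_2^{(3)})^2$ on $\VV_3$.

Changes of chart act linearly on $3$-jets with $q^{(1)}=0$. If a minimal chart existed, $\VV_3\cap\{q^{(1)}=0\}$ would therefore be a vector space. By homogeneity, the above relation would force $z_1^{(2)}=0$ on it. But there is $v\in\ker\D_0G$ with $\ell(v)=1$, and it gives $z_1^{(2)}=1$. So no minimal chart exists.
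\end{example}

\section{From the derivatives to the image of the end-point map}

\paragraph{The volume estimate}
Fix a Riemannian metric on $M$, and let $\phi$ be a normal chart at $q_0$. For a set $A$, let $A_\eta$ be the union of the balls of radius $\eta$ centred in $A$, so that $A_0=A$. The next theorem does not require a minimal chart.

\begin{thm}\label{thm:volume}
Let \eqref{eqn:sys} be bracket-generating on a compact set $\mathcal K\subset M$. Put $Q=\max_{\mathcal K}(\sigma_1+\dots+\sigma_n)$, and let $R>0$. There is $\eps_0>0$ such that the following holds for every $q_0$ and every $u\in\Omega$ with $\|u\|\le R$ whose trajectory lies in $\mathcal K$. For $0<\eps\le\eps_0$ and $0\le\eta\le\eps$,
\begin{equation}\label{eqn:volume}
\vol\big(\End^T(B(u,\eps))_\eta\big)\asymp\sum_{j=0}^n\sum_{m=0}^{Q-n}\|\D_0^m\omega_j\|\,\eps^{j+m}\eta^{n-j},
\end{equation}
where $0^0=1$. Moreover, for $\eps\le\eps_0/2$,
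\begin{equation}\label{eqn:doubling}
c\,\eps^Q\le\vol\End^T(B(u,2\eps))\le C\vol\End^T(B(u,\eps)).
\end{equation}
The constants in these estimates do not depend on $q_0,u,\eps,\eta$. With constants that may depend on $q_0$ and $u$,
\begin{equation}\label{eqn:box}
\vol\big(\End^T(B(u,\eps))_\eta\big)\asymp\prod_{a=1}^n(\eps^{w_a}+\eta).
\end{equation}
\end{thm}

Only the derivatives of $G$ at $0$ of order at most $Q-n+1$ enter \eqref{eqn:volume}. By \eqref{eqn:box}, the image has at every scale the size of a box with sides $\eps^{w_1},\dots,\eps^{w_n}$.

\paragraph{Polynomial maps of arbitrarily many variables}
Let $B$ be the unit ball of a Banach space. For a $C^1$ map $F$ from a neighbourhood of $B$ to $\R^n$, put
$$J(F)=\sup\{|\det(\D_vF[e_1],\dots,\D_vF[e_n])|:\ v,e_1,\dots,e_n\in B\}.$$
If $f$ is a continuous polynomial of degree at most $d$ with values in a normed space, then
\begin{equation}\label{eqn:norms}
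\sup_{\lambda B}\|f\|\asymp\sum_{m=0}^d\lambda^m\|\D_0^mf\|\qquad(\lambda>0),
\end{equation}
with constants depending only on $d$. This follows by restriction to lines through $0$ and polarization. In particular, the Lipschitz constant of $f$ on $B$ is at most $C(d)\sup_B\|f\|$.

\begin{prop}\label{prop:poly}
Let $P$ be a continuous polynomial map of degree at most $d$ from a Banach space to $\R^n$, with $J(P)>0$. Then $\vol P(B)\asymp J(P)$, with constants depending only on $n$ and $d$.
\end{prop}

\begin{proof}
Write $J=J(P)$. All constants below depend only on $n$ and $d$.

\emph{Step 1: a good slice.} By \eqref{eqn:norms}, there are $v_0\in\frac14B$, vectors $e_1,\dots,e_n\in B$ and positive constants $c_1\le1$, $\rho\le\frac18$ such that
\begin{equation}\label{eqn:slice}
|\det(\D_vP[e_1],\dots,\D_vP[e_n])|\ge c_1J\qquad\text{for }v\in v_0+2\rho B .
\end{equation}
Let $S=\{P(v_0+\xi\cdot e):|\xi|_1\le\rho\}\subset P(B)$, where $|\xi|_1=\sum_i|\xi_i|$. By Bézout's theorem, each point has at most $d^n$ nondegenerate preimages under $\xi\mapsto P(v_0+\xi\cdot e)$. The area formula gives $\vol S\asymp J$. This proves the lower bound.

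\emph{Step 2: $S$ contains the image of a small ball.} Fix $h\in2B$. By Cramer's rule and \eqref{eqn:slice}, for $v\in v_0+2\rho B$ we have
$$\D_vP[h]=\sum_ia_i(v)\D_vP[e_i],\qquad|a(v)|_1\le A:=2n/c_1,$$
with $a$ smooth. Put $\theta=\rho/A$, and let $0\le\tau_1\le\theta$. Solve
$$\xi'(\tau)=a(v(\tau)),\qquad\xi(0)=0,\qquad v(\tau)=v_0+(\tau_1-\tau)h+\xi(\tau)\cdot e .$$
For $\tau\le\tau_1$ we have $|\xi|_1\le\rho$ and $\|(\tau_1-\tau)h\|\le\rho$, so the solution exists on $[0,\tau_1]$. By construction $P(v(\tau))$ is constant. Hence $P(v_0+\tau_1h)=P(v(\tau_1))\in S$.

\emph{Step 3: extrapolation.} Here we follow the idea of \cite[Sec.~3]{KR}. Let $S^*$ be the set of points $\gamma(1)$, where $\gamma:\R\to\R^n$ is a polynomial curve of degree at most $d$ with $\gamma([0,\theta])\subset S$. Step 2, applied to the curves $P(v_0+\tau(v-v_0))$ with $v\in B$, gives $P(B)\subset S^*$. It remains to show that $\vol S^*\le C\vol S$.

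The set $S$ belongs to a semialgebraic family that depends only on $n$ and $d$. Its parameters are the coefficients of $\xi\mapsto P(v_0+\xi\cdot e)$. By the Tarski--Seidenberg theorem, the same is true of $S^*$. We use three standard facts \cite[Chs 3, 6, 7]{vdD}:
\begin{itemize}
\item a semialgebraic family of non-empty sets has a semialgebraic selection;
\item a semialgebraic map on a subset of $\R^n$ is $C^1$ on an open subset of $\R^n$ whose complement in the domain has measure zero;
\item the number of connected components is bounded in a semialgebraic family.
\end{itemize}
For $y\in S^*$ select a curve $\gamma_y$ as above with $\gamma_y(1)=y$, semialgebraically in $y$ and in the parameters. Its coefficients are $C^1$ in $y$ on an open set $U\subset S^*$ of full measure. Put $f_\tau(y)=\gamma_y(\tau)$.

The fibres of $f_\tau$ have at most $C$ components, and a point of $U$ where $\det\D f_\tau\ne0$ is isolated in its fibre. For $\tau\in[0,\theta]$ we have $f_\tau(U)\subset S$, so the area formula gives
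$$\int_U|\det\D f_\tau(y)|\,dy\le C\vol S .$$
For fixed $y$, the function $\tau\mapsto\det\D f_\tau(y)$ is a polynomial of degree at most $nd$. It equals $1$ at $\tau=1$, because $f_1$ is the identity. Hence $\int_0^\theta|\det\D f_\tau(y)|\,d\tau\ge c$. Fubini's theorem now gives $c\vol U\le C\theta\vol S$.
\end{proof}

\begin{lem}\label{lem:perturb}
Given $n,d,C_0$, there is $\delta>0$ with the following property. Let $F$ be a $C^2$ map from a neighbourhood of $B$ to $\R^n$, with $J(F)>0$ and with $\|\D F\|,\|\D^2F\|\le C_0$ on $B$. Suppose that $\|F-P\|_{C^1(B)}\le\delta J(F)^2$ for a continuous polynomial $P$ of degree at most $d$. Then $\vol F(B)\asymp J(F)$, with constants depending only on $n,d,C_0$.
\end{lem}
\begin{proof}
Write $J=J(F)\le C_0^n$. The determinants defining $J(F)$ and $J(P)$ differ by at most $C\delta J^2\le C'\delta J$. So $J(P)\asymp J$ for small $\delta$.

Let $B^n$ be the unit ball of $\R^n$. The set $B\times B^n$ is the unit ball of the maximum norm, and the polynomial $\widetilde P(v,y)=P(v)+\delta J^2y$ satisfies $0<J(\widetilde P)\le CJ$. Since $F(B)\subset\widetilde P(B\times B^n)$, Proposition~\ref{prop:poly} gives the upper bound.

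For the lower bound, take the slice of Step 1 for $P$ and put $f(\xi)=F(v_0+\xi\cdot e)$ for $|\xi|_1\le\frac34$. If $\delta$ is small and $|\xi|_1\le\rho$, then $|\det\D_\xi f|\ge cJ$ by \eqref{eqn:slice}. Hence $\|(\D_\xi f)^{-1}\|\le C/J$. Since $\D^2f$ is bounded, the inverse function theorem applies on a ball of radius comparable to $J$ about $\xi$. It shows that $F(B)$ contains the ball of radius $c'J^2$ about $f(\xi)$, with $c'$ independent of $\delta$. For $\delta<c'$ we get $S\subset F(B)$.
\end{proof}

\paragraph{A uniform lower bound}
We return to the setting of Theorem~\ref{thm:volume}. Cut off the $X_i$ outside a compact neighbourhood of $\mathcal K$. Gronwall's inequality bounds each derivative of $P_t^{\pm1}$ in terms of $\|u\|_{L^1}$. So each derivative of $g_i^t$ is uniformly bounded on a fixed ball. By \eqref{eqn:var} and Gronwall's inequality again, the same holds for each derivative of $G$ on a fixed ball of $\Omega$.

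\begin{lem}\label{lem:lower}
Uniformly in $q_0$ and $u$, we have $\sup_{\|v\|\le\eps}\|\omega_n(v)\|\ge c\,\eps^{Q-n}$ for all small $\eps$.
\end{lem}
\begin{proof}
Let $\End_q$ be the end-point map on $L^1([0,1],\R^l)$ with initial point $q\in\mathcal K$. Using the Riemannian volume and a local orientation, put
$$\Delta(s)=\det\big(\D_{\tilde u+sv}\End_q[h_1],\dots,\D_{\tilde u+sv}\End_q[h_n]\big).$$
For the zero control, Theorem~\ref{thm:main}(iii) gives $\nu_n\le Q-n$. So there are $m\le Q-n$ and $v,h_1,\dots,h_n$ with $\Delta^{(m)}(0)\ne0$ when $\tilde u=0$. By density and homogeneity, we may take $v$ and the $h_a$ bounded by $1$.

The number $|\Delta^{(m)}(0)|$ is continuous in $(q,\tilde u)\in M\times L^1$. By compactness of $\mathcal K$, there is $\kappa>0$ such that, whenever $q\in\mathcal K$ and $\|\tilde u\|_{L^1}\le\kappa$, one of finitely many such choices gives $|\Delta^{(m)}(0)|\ge\kappa$. Taylor's formula and \eqref{eqn:norms} then give, for all small $\eps$,
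$$\max_{|s|\le\eps}|\Delta(s)|\ge c\eps^m-C\eps^{m+1}\ge c'\eps^{Q-n}.$$

Divide $[0,T]$ into equal intervals, their number depending only on $R,T,p,\kappa$, so that $\int_I|u|\le\kappa$ on at least one of them, say $I$. Rescale $I$ to $[0,1]$; this turns $u|_I$ into a control $\tilde u$ as above. Transfer the corresponding $v$ and $h_a$ back to $I$ and extend them by zero. Their norms in $\Omega$ are uniformly bounded. On perturbations supported in $I$, the map $G$ is $\End_{q(\min I)}$ followed by a fixed local diffeomorphism, whose Jacobian is uniformly bounded below. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Put $M_j=\sup_{\|v\|\le\eps}\|\omega_j(v)\|$. Since $\|\omega_n\|\le C\|\omega_j\|$, Lemma~\ref{lem:lower} gives $M_j\ge c\eps^{Q-n}$. On the ball of radius $\eps$, the map $\omega_j$ differs from its Taylor polynomial of degree $Q-n$ by $O(\eps^{Q-n+1})$. By \eqref{eqn:norms}, for small $\eps$,
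\begin{equation}\label{eqn:Mj}
M_j\asymp\sum_{m=0}^{Q-n}\eps^m\|\D_0^m\omega_j\| .
\end{equation}

For $0\le\eta\le1$ consider $F(v,y)=G(\eps v)+\eta y$ on the unit ball $B\times B^n$ of $\Omega\times\R^n$. Its image is $G(\eps B)_\eta$. Expanding the determinant, and testing it on vectors of the forms $(h,0)$ and $(0,y)$, we find
$$J(F)\asymp\sum_{j=0}^n\eps^jM_j\eta^{n-j}\ge c\eps^Q .$$
In the $C^1$ norm, $F$ differs from its Taylor polynomial of degree $2Q$ by at most $C\eps^{2Q+1}$. This is less than $\delta J(F)^2$ for all small $\eps$, uniformly in $q_0,u,\eta$. Lemma~\ref{lem:perturb} gives $\vol(G(\eps B)_\eta)\asymp J(F)$.

The map $\phi\circ P_T^{-1}$ is uniformly bi-Lipschitz on a ball of fixed radius about $q(T)$. It therefore changes volumes and radii only by bounded factors. Together with \eqref{eqn:Mj}, this proves \eqref{eqn:volume}. Taking $\eta=0$ and using Lemma~\ref{lem:lower} gives \eqref{eqn:doubling}.

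For fixed $u$ we have $\eps^jM_j\asymp\eps^{j+\nu_j}=\eps^{w_1+\dots+w_j}$. Since the weights are non-decreasing,
$$\sum_j\eps^{w_1+\dots+w_j}\eta^{n-j}\asymp\prod_a(\eps^{w_a}+\eta),$$
which proves \eqref{eqn:box}.
\end{proof}

\begin{example}[Generalized Martinet system, part 2]
In Example~\ref{ex:martinet} the set $\End^T(B(u,\eps))$ has volume of order $\eps^{r+2}$, for every $p$. The sub-Riemannian ball of radius $\eps$ about $q(T)$ has volume of order $\eps^{r+3}$. At a regular control the order is $\eps^3$.
\end{example}

\section{An application to sub-Riemannian minimizers}

\paragraph{The non-controllability hypothesis}
Let $p=2$, and let \eqref{eqn:sys} be bracket-generating. A control is a \emph{minimizer} if it has the least $L^2$ norm among the controls with the same end-points. It is \emph{normal} if $\langle u,\cdot\rangle_{L^2}=\mu\circ\D_0G$ for some covector $\mu$, that is, if $u_i(t)=\mu(g_i^t(0))$ almost everywhere. It is \emph{strictly abnormal} if it has positive corank and is not normal.

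Theorem 1.1 of \cite{BMS} gives Goh conditions of order $k$ for a strictly abnormal minimizer of corank one whose $k$-th intrinsic differential has a domain of finite codimension. The last assumption holds if the intrinsic differentials of orders $2,\dots,k-1$ vanish \cite[Prop.~2.6]{BMS}. Hypothesis~5.4 of \cite{JS} asserts that, under the assumptions of that theorem, $(\Sigma_k)$ is not controllable at zero.

In $\R^{nk}$ this is true for every abnormal control, because $q^{(1)}$ stays in the proper subspace $V=\operatorname{Im}\D_0G$. What is used in degree two, in the proof of \cite[Lemma 4.6]{JS}, is non-controllability in $V\times\R^n$. We therefore ask about controllability in $\VV_k$. In corank one, with $k=w_n$ and a minimal chart, this space is $V^{k-1}\times\R^n$.

\begin{thm}\label{thm:hyp}
\begin{enumerate}[(i)]
\item Let \eqref{eqn:sys} be analytic and bracket-generating. Let $u$ be a strictly abnormal minimizer which is analytic on $(0,T)$, and let $k\ge w_n$. Then $\RR_k(t)$ is not dense in $\VV_k$ for any $t<T$. If $u$ has corank one, then moreover $\RR_k(T)$ is not a neighbourhood of $0$ in $\VV_k$.
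\item There is a smooth bracket-generating system of rank two in dimension four with a strictly abnormal minimizer of corank one, whose second intrinsic differential vanishes, and for which $\RR_3=\VV_3=V\times V\times\R^4$ in a minimal chart.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (i)]
The assertion does not depend on the chart. Since $u$ is steady, we use the chart constructed for Theorem~\ref{thm:minimal}. Let $K_t$ be the reachable set of \eqref{eqn:hom} at time $t$, so that $\pi(\RR_k(t))\subset K_t$.

For every interval $I$, the fields $\hat g_i^\tau$, $\tau\in I$, are bracket-generating on $\R^n$. Indeed, the value at $0$ of one of their brackets of length $m$ is the projection onto $\operatorname{span}\{\partial_{x_a}:w_a=m\}$ of the value of the same bracket of the $g_i^\tau$. By steadiness, these projections span that space. The property extends from $0$ to a neighbourhood of $0$, and then everywhere by dilations.

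Suppose that $K_t$ is dense for some $t<T$, and fix $t'\in(t,T)$. Let $\Phi_c$ be the flow of \eqref{eqn:hom} from $t$ to $t'$ with control $c$. By Lemma~\ref{lem:rank}, applied in reversed time, the map $c\mapsto\Phi_c^{-1}(0)$ is somewhere a submersion. Its regular points have an open image, so one of them, $c$, satisfies $z:=\Phi_c^{-1}(0)\in K_t$. Differentiating $\Phi_c(\Phi_c^{-1}(0))=0$ shows that $c'\mapsto\Phi_{c'}(z)$ is also a submersion at $c$. Concatenate a control reaching $z$ at time $t$, the control $c$, and the zero control on $[t',T]$. The result is a regular zero $v$ of $\widehat G$.

Near $v$, the set $\widehat G^{-1}(0)$ is a manifold of regular zeros. For each of its points $v'$, the implicit function theorem applied to \eqref{eqn:H} gives a smooth curve $v'(s)$ with $v'(0)=v'$ and $G(sv'(s))=0$. Since $u$ is a minimizer, $\langle u,v'\rangle=0$. Hence $\langle u,\cdot\rangle$ vanishes on the tangent space $\ker\D_v\widehat G$, and so it equals $\mu\circ\D_v\widehat G$ for some $\mu$.

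Testing this identity on controls supported in $[t',T]$ gives $u_i(\tau)=\mu(\hat g_i^\tau(0))=\mu(g_i^\tau(0))$ on $(t',T)$. By analyticity the same holds on $(0,T)$, so $u$ is normal. This contradiction shows that $K_t$ is not dense in $\R^n$. Hence $\RR_k(t)$ is not dense in $\VV_k$.

In corank one, $\widehat G=(L,\widehat G_n)$ with $L$ linear. By steadiness, $L$ is surjective on the controls supported in $[0,T/2]$. If $\RR_k(T)$ were a neighbourhood of $0$ in $\VV_k$, there would be $v_\pm\in\ker L$ with $\pm\widehat G_n(v_\pm)>0$. Truncate them at a time $t<T$ close to $T$, and restore $Lv_\pm=0$ by small corrections supported in $[0,T/2]$. The signs are preserved. For any $v_0$ supported in $[0,t]$ we have $\widehat G_n(v_0+\lambda v_\pm)\to\pm\infty$ as $\lambda\to+\infty$, while $L(v_0+\lambda v_\pm)=Lv_0$. Thus $K_t=\R^n$, which we have excluded.
\end{proof}

\begin{proof}[Proof of (ii)]
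Let $\alpha(\tau)$ and $\beta(\tau)$ be non-zero smooth functions supported in $(0,1)$ and $(2,3)$ respectively, with $|\alpha|,|\beta|\le\kappa$. Here $\kappa\le\frac14$ is a small constant. On $M=\{(\tau,x,y,z)\in\R^4:|x|<2\}$ take
$$X_1=\partial_x,\qquad X_2=(1-\alpha x)\partial_\tau+\big((\alpha+\beta)x+x^5\big)\partial_y+(3\alpha xy^2-x^4)\partial_z .$$
Since $\operatorname{ad}_{X_1}^4X_2=120x\partial_y-24\partial_z$ and $\operatorname{ad}_{X_1}^5X_2=120\partial_y$, the system is bracket-generating. Let $T=3$ and $u\equiv(0,1)$, with trajectory $q(t)=(t,0,0,0)$.

\emph{The derivatives.} Use the chart $\phi=P_3-q(3)$. Put $x(t)=\int_0^tv_1$ and $\ell(v)=\int_0^3\alpha(t)x(t)\,dt$. The lowest-order terms of the components of $G$ are
$$\widehat G(v)=\Big(\int_0^3v_2\,dt-\ell,\quad x(3),\quad\ell+\int_0^3\beta x\,dt,\quad\ell^3\Big).$$
The functionals $\int v_2$, $x(3)$, $\ell$ and $\int\beta x$ are linearly independent. By Lemma~\ref{lem:hat}, the weights are $(1,1,1,3)$ and the chart is minimal. So the corank is one and $V=\{z=0\}$. The second intrinsic differential vanishes because $G_4=O(\|v\|^3)$. The functional $\langle u,v\rangle=\int v_2$ is not a combination of the first three components of $\widehat G$, so $u$ is strictly abnormal.

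The map $\widehat G$ is surjective. Hence we can prescribe $q^{(1)}\in V$ and $q_4^{(3)}$ by choosing $v^{(1)}$. We then prescribe the first three components of $q^{(2)}$ and of $q^{(3)}$ by choosing $v^{(2)}$ and $v^{(3)}$ in turn. Thus $\RR_3=V\times V\times\R^4$.

\emph{Minimality.} Since $u$ has unit speed, it suffices to exclude a curve from $0$ to $(3,0,0,0)$ with a unit-speed control $(c_1,c_2)$ on $[0,T']$, where $T'<3$. For such a curve put
$$m=\max|x|\le\tfrac32,\qquad A=\int_0^{T'}x^4\,dt,\qquad\lambda(t)=\int_0^t\alpha(\tau)\,x\,c_2 .$$
The equation for $\tau$ gives $3=\int c_2-\lambda(T')$. Hence
$$0\le\int_0^{T'}(1-c_2)\,dt=T'-3-\lambda(T')<-\lambda(T')\le3\kappa m .$$
In particular $\lambda(T')<0$. The function $x$ is $1$-Lipschitz and vanishes at both ends, so $A\ge\frac25m^5$. Therefore
$$\int_0^{T'}x^4c_2\,dt\ge A-3\kappa m^5\ge(1-8\kappa)A .$$

The total variation of $\tau$ is at most $3(1+\frac32\kappa)<5$. So $\tau$ cannot visit $(0,1)$ after having visited $(2,3)$. Consequently, whenever $\alpha(\tau(t))\ne0$, we have
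$$y=\lambda+e,\qquad e(t)=\int_0^tx^5c_2,\qquad|e|\le mA .$$
Both $\lambda$ and $e$ are bounded by absolute constants, so $|y^2-\lambda^2|\le CA$ at these times. Since $\int|\dot\lambda|\le3\kappa m$, we obtain
$$z(T')=\int_0^{T'}3\dot\lambda y^2\,dt-\int_0^{T'}x^4c_2\,dt\le\lambda(T')^3+C\kappa A-(1-8\kappa)A,$$
with an absolute constant $C$. For small $\kappa$ the right-hand side is negative. This contradicts $z(T')=0$.
\end{proof}

The example does not conflict with the open mapping theorems of \cite{BMP,BMS}. To disprove minimality, they are applied to the end-point map extended by the energy. On the kernel of the differential of that extended map, $\ell$ vanishes.

\end{document}
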